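# The Sample Complexity of Stationary Points in Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention masks are expected to reduce the amount of data that a network needs. For a two-layer network with $p$ inputs, $d$ hidden units and an $s$-sparse mask, the known guarantee for stationary points requires about $s^2pd\log(s/\gamma)/\gamma^2$ samples to reach squared prediction error $\gamma^2$. Under weaker assumptions, we reduce this to

$$\frac{\Lambda\,\big(\sigma^2 s\log(ep/s)+\eta^2s\big)}{\gamma^2}+s^2\log(ep/s),$$

up to a logarithmic factor that appears only where two of the terms cross. Here $\sigma$ is the noise level, $\eta$ is the weight scale, and $\Lambda\in[1,s]$ bounds the sparse eigenvalues of the input. The bound does not depend on the width, and it covers ReLU. We show that each of the three terms is necessary, the $\eta^2$ term for wide networks and polynomial accuracy. We also prove a separation between networks with and without attention.

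## 1 Introduction

An attention mask lets a network ignore most of its input. If only $s$ of the $p$ features are read, the cost of learning should be governed by $s$. Training generally finds only a stationary point of a nonconvex loss, so a useful guarantee has to apply to such points.

The paper *Understanding Attention Mechanisms* (cited as UAM) studies this question for a two-layer network with a learned global mask. Its Theorem 1 assumes a realizable target, nondegenerate hidden features, a centered predictor and a correlation condition. It states that stationary points have squared error $O(\gamma^2)$ once

$$n\gtrsim \frac{s^2C_1^2C_x^2\eta^2}{\gamma^2}\log\Big(\frac{s\eta}{\gamma}\Big)(pd+p+d). \tag{1}$$

The constants are defined in Section 3. This bound still pays for every parameter, including the weights that the mask switches off. The advantage over unmasked networks is inferred there by comparing two upper bounds.

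The underlying method is uniform convergence of gradients, developed for smooth losses by Mei et al. (2018). Foster et al. (2018) combined norm-based bounds with gradient domination, and showed that a single ReLU admits no dimension-free bound. Xu & Zeevi (2020) localized the method in parameter space, for smooth losses and at a cost given by the number of parameters. Davis & Drusvyatskiy (2018) and Ruan (2024) treat nonsmooth weakly convex losses, which do not include the ReLU square loss in general.

For shallow networks, Taheri et al. (2025) obtain excess risk of order $n^{-1/2}$, up to logarithms, at regularized stationary points. Their ReLU result needs a first layer close to that of the target. Tinaz et al. (2026) prove gradient concentration proportional to the current error when the target is linear. Glasgow & Bruna (2026) use the VC dimension of halfspaces to obtain uniform convergence in the mean-field setting. In our model a direct VC argument, with the residual and the input each bounded by order $\sqrt s$, leads to $s^3\log(ep/s)/\gamma^2$ samples.

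Our leading term is smaller than this by a factor between $s$ and $s^2$, and we show that it cannot be reduced further. The upper bound comes from a gradient deviation inequality that is localized by prediction error and needs no landscape assumption. The lower bounds come from explicit stationary points. Together they show that, in the leading term, the logarithmic cost of selecting the mask multiplies only the label noise.

## 2 Attention models

Let $\theta=(a,W,v)$, with mask $a\in\mathbb R^p$, first layer $W=(w_1,\dots,w_d)\in\mathbb R^{p\times d}$ and second layer $v\in\mathbb R^d$. The global attention model and its empirical loss are

$$f_\theta(x)=\sum_{j=1}^d v_j\,\phi(\langle w_j,a\odot x\rangle),\qquad R_n(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2 .$$

The baseline model fixes $a=(1,\dots,1)$. Write $f^\star(x)=\mathbb E(y\mid x)$, $\epsilon=y-f^\star(x)$ and $u_\theta=f_\theta-f^\star$. For functions, $\|\cdot\|$ is the population $L^2$ norm, so $\|u_\theta\|^2$ is the prediction error.

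The activation is convex, and we fix any selection $\phi'$ of its subdifferential. The chain rule then defines $\nabla R_n$, and we put $\nabla R=\mathbb E\nabla R_n$. A point is stationary if $\nabla R_n(\theta)=0$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 3 Loss landscape analysis of the global attention model

### 3.1 Finite-sample property of stationary points

Put $\eta=C_1C_2C_x$. We use the following assumptions, which Appendix A compares with those of UAM.

- **(B1)** The pairs $(x_i,y_i)$ are i.i.d., and $\|x\|_\infty\le C_x$.
- **(B2)** The parameter set $\Theta$ is given by $\|W\|_F\le C_1$, $\|v\|_2\le C_2$, $a\in[0,1]^p$ and $\|a\|_0\le s$, where $1\le s\le p$.
- **(B3)** $\phi$ is convex, nondecreasing and 1-Lipschitz, with $\sqrt d\,|\phi(0)|\le C_1C_x$.
- **(B4)** $|f^\star|\le2\eta\sqrt s$, and $\mathbb E(e^{t\epsilon}\mid x)\le e^{\sigma^2t^2/2}$ for all real $t$.

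Let $\Lambda\in[1,s]$ satisfy $\mathbb E\langle b,x\rangle^2\le\Lambda C_x^2\|b\|_2^2$ for all $s$-sparse $b$. The choice $\Lambda=s$ is always valid, and $\Lambda=1$ is valid for centered uncorrelated features. For $\delta\in(0,1/2]$, set

$$V=s\log(ep/s)+\log(1/\delta),\qquad L=\log^2(en/\delta).$$

We measure gradients in the scaled Euclidean norm

$$\|\xi\|_*=\big(\|\xi_a\|_2+C_1\|\xi_W\|_F+C_2\|\xi_v\|_2\big)/\eta .$$

**Definition 1.** A point $\theta\in\Theta$ is *$\mu$-dominated* if $\|\nabla R(\theta)\|_*\ge\mu\|u_\theta\|$.

This is a Polyak–Łojasiewicz inequality at a single point. It replaces the nondegeneracy, centering and correlation assumptions of UAM.

**Theorem 1.** *Assume (B1)–(B4). Let $\gamma>0$ and $\mu\in(0,1]$, and suppose*

$$n\ge C\left[\frac{\Lambda(\sigma^2V+\eta^2s)}{\mu^2\gamma^2}+\frac{sV}{\mu^2}+\frac{\eta L\sqrt s\,V}{\mu\gamma}\right]. \tag{2}$$

*With probability at least $1-\delta$, every $\mu$-dominated $\theta$ with $\|\nabla R_n(\theta)\|_*\le\mu\gamma/4$ satisfies*

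$$\mathbb E\big(f_\theta(x)-\mathbb E(y\mid x)\big)^2\le\gamma^2 .$$

**Remark:** Treat $C_1,C_2,C_x,\sigma,\mu,\delta$ as constants. The coefficient of $\gamma^{-2}$ falls from $s^2pd\log(s/\gamma)$ in (1) to $\Lambda s\log(ep/s)$. In particular, $n$ may be far smaller than both $p$ and $d$. The theorem also covers approximate stationary points and targets outside the model.

### 3.2 Uniform convergence of the gradient

Theorem 1 follows from an inequality that holds on all of $\Theta$.

**Theorem 2.** *Assume (B1)–(B4) and $n\ge V$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$\|\nabla R_n(\theta)-\nabla R(\theta)\|_*\le C\left[\sqrt{\frac{\Lambda(\sigma^2V+\eta^2s)}{n}}+\|u_\theta\|\sqrt{\frac{sV}{n}}+(\sigma+\eta L)\frac{\sqrt s\,V}{n}\right].$$

### 3.3 Sum-to-one masks and correlated features

Two settings considered in UAM allow a smaller bound for every input distribution.

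**Corollary 1.** *Assume (B1)–(B4). Let $\gamma>0$ and $\mu\in(0,1]$, and suppose*

$$n\ge C\left[\frac{\sigma^2V+\eta^2s}{\mu^2\gamma^2}+\frac V{\mu^2}+\frac{\eta LV}{\mu\gamma}\right].$$

*With probability at least $1-\delta$, we have $\|u_\theta\|\le\gamma$ at every stationary $\theta\in\Theta$ satisfying either condition below:*

*(a) $\|a\|_1=1$ and $\theta$ is $\mu$-dominated;*

*(b) $|\mathbb E[u_\theta(x)\phi'(\langle w_j,a\odot x\rangle)x_k]|\ge\mu C_x\|u_\theta\|$ for some unit $j$ and feature $k$ with $v_ja_k\ne0$.*

## 4 On the optimality of the sample size

In this section $\phi$ is ReLU.

### 4.1 On the three terms

Fix $p,s,\Lambda,\sigma,\mu,\gamma$ and the norm bounds. Let $n^\star$ be the least positive integer such that the following holds for all $n\ge n^\star$, all widths and all distributions allowed in Section 3.1: with probability at least $9/10$, every $\mu$-dominated stationary point has $\|u_\theta\|\le\gamma$. Define

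$$n_1=\frac{\Lambda\sigma^2s\log(ep/s)}{\mu^2\gamma^2},\qquad n_2=\frac{\Lambda\eta^2s}{\mu^2\gamma^2},\qquad n_3=\frac{s^2\log(ep/s)}{\mu^2}.$$

**Theorem 3.** *There is an absolute constant $\mu_0>0$ with the following property. Let $4\le s\le p$, $1\le\Lambda\le s$, $0<\mu\le\mu_0$, $0<\gamma\le\mu\eta$ and $0\le\sigma\le\eta/\mu$.*

*(a) We have $n^\star\ge c(n_1+n_3)$. This holds even if the width is fixed at any $d\ge1$.*

*(b) If $n_2\le s^\kappa$ for a positive integer $\kappa$, then $n^\star\ge c_\kappa n_2$, where $c_\kappa>0$ depends only on $\kappa$.*

*In all the examples the target is a single unit of the model. The examples for $n_2$ and $n_3$ have no label noise.*

**Corollary 2.** *Under the conditions of Theorem 3(b), with $H=\log^{5/2}(ep\eta/(\mu\gamma))$,*

$$c_\kappa(n_1+n_2+n_3)\le n^\star\le C\big(n_1+n_2+n_3+H\sqrt{n_2n_3}\big).$$

**Remark:** The order of $n^\star$ is therefore exactly $n_1+n_2+n_3$ unless $H^{-2}<n_2/n_3<H^2$. Inside that window it is determined up to the factor $H$. The term $n_1$ arises because the mask can select features that fit the noise. The term $n_2$ arises because a wide network of bounded norm can vanish on the sample and be biased elsewhere. The term $n_3$ arises because a unit can be active only on rare inputs that were never observed.

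### 4.2 On the baseline model

The same construction compares the two models on a single distribution.

**Corollary 3.** *Let $p\ge4$, $\sigma=\eta$ and $\mu=\mu_0$. For every sufficiently small $\gamma$ there is a distribution, with $f^\star$ depending on one feature, for which both statements below hold.*

*(a) For every $s$ and $d$, the conclusion of Theorem 1 holds with $\delta=1/10$ whenever $n\ge C\sigma^2s\log(ep/s)/\gamma^2$.*

*(b) For some $n\ge c\sigma^2p/\gamma^2$, with probability at least $1/4$, the baseline model has a $\mu$-dominated stationary point with $\|u_\theta\|>\gamma$.*

## 5 Conclusions

Under gradient domination, the sample size needed by stationary points of the global attention model is independent of the width and logarithmic in the input dimension. Our bounds match in the range of Theorem 3, apart from the logarithmic window in Corollary 2. The lower bounds concern the worst dominated stationary point, and they are not minimax bounds over all estimators. We have not determined the low-noise rate for narrow networks, and we do not treat self-attention.

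# Appendices

Appendix A relates our assumptions to the earlier ones. Appendix B contains the proofs.

## A Justification of the assumptions

(B1) and (B2) are assumptions (A1), (A2) and (A4) of UAM. Every $\theta\in\Theta$ satisfies $|f_\theta|\le\eta(1+\sqrt s)$, so the realizability assumption (A3) implies (B4).

UAM replaces ReLU by the softplus $\phi_\tau(z)=\tau^{-1}\log(1+e^{\tau z})$ with $\tau$ arbitrarily large. (B3) covers every $\tau\ge\sqrt d/(C_1C_x)$, as well as ReLU itself and $\phi_\tau-\phi_\tau(0)$ for every $\tau$.

Some landscape condition is unavoidable, since $\theta=0$ is stationary for ReLU on every dataset. The condition must also be imposed point by point. The same is true of (A5) in UAM, whose covariance bound fails at $W=0$.

The proof in UAM uses (A5) and (A6) only to deduce that an error of at least $\gamma$ forces a population gradient, in $W$ or $v$, of order at least $\gamma$. Taking $\gamma=\|u_\theta\|$ gives Definition 1 with constant $\mu$. If that implication is granted at only one value of $\gamma$, one can insert $\|u_\theta\|\le4\eta\sqrt s$ into Theorem 2. With the other constants fixed, $n\gtrsim s^2V/\gamma^2+L\sqrt sV/\gamma$ then suffices, which again removes the factor $pd$.

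The mask may lie on the boundary of its constraint set, where its gradient need not vanish. Theorems 1 and 2 remain true, with the same proofs, if the $a$-block is deleted from $\|\cdot\|_*$ throughout.

## B Proofs

Divide $x,W,v,y$ by $C_x,C_1,C_2,\eta$ respectively, and replace $\phi(z)$ by $\phi(C_1C_xz)/(C_1C_x)$. This divides $u_\theta$, $\sigma$ and the $\|\cdot\|_*$ norms of gradients by $\eta$. We may therefore assume

$$C_1=C_2=C_x=\eta=1,\qquad|\phi(0)|\le d^{-1/2}.$$

Write $P$ and $P_n$ for population and sample averages, and $\|h\|_n^2=P_nh^2$. The variables $\zeta_i$ are independent standard Gaussians. We adopt the usual measurability conventions for suprema.

### B.1 Standard tools

We use symmetrization, contraction, Gaussian concentration and Dudley's entropy bound (Ledoux & Talagrand, 1991), together with three further results.

**(T1) VC classes.** A class $\mathcal G$ of indicators with VC dimension at most $s+1$ has $L^2(Q)$ entropy at most $Cs\log(2/\alpha)$ at scale $\alpha\le1$, for every probability measure $Q$ (Haussler, 1995). Fix points $x_i$ and a vector $z\in\mathbb R^n$, and apply Dudley's bound with $Q\propto\sum_i z_i^2\delta_{x_i}$. For independent centered 1-sub-Gaussian $\xi_i$ and $t\ge0$, this gives

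$$\Pr\Big(\sup_{g\in\mathcal G}\Big|\sum_i\xi_iz_ig(x_i)\Big|>C\|z\|_2\sqrt{s+t}\Big)\le e^{-t}.$$

**(T2) Chain rule** (Maurer, 2014). Write $G(Y)=\mathbb E\sup_{z\in Y}\langle\zeta,z\rangle$. Let $Y\subset\mathbb R^n$ be bounded and contain $0$, and let $\mathcal A$ be a finite family of linear contractions. Then

$$G(\mathcal AY)\le C\,G(Y)+C\operatorname{diam}(Y)\sup_{\|z\|_2=1}G(\mathcal Az).$$

**(T3) Uniform covers** (Alon et al., 1997). Consider a class bounded by $M$, with fat-shattering dimension $\mathrm{fat}_\alpha$. On any $n$ points, its sup-norm entropy at scale $\alpha\le M$ is at most $C(1+\mathrm{fat}_{\alpha/4})\log^2(enM/\alpha)$.

### B.2 A bound for products

For each $S\subset[p]$ with $|S|=s$, we define three classes.

*Gates.* Let $\mathcal G_S$ consist of the indicators of open or closed affine halfspaces in the coordinates $S$, together with $0$ and $1$. Its VC dimension is at most $s+1$.

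*Errors.* Let $\mathcal U_S$ consist of the functions

$$u(x)=c_0+tf^\star(x)+\int(\langle\omega,x\rangle-\beta)_+\,d\nu(\omega,\beta).$$

Here $|c_0|\le2\sqrt s$ and $|t|\le1$. The signed measure $\nu$ has total variation at most one, and is supported where $\operatorname{supp}\omega\subset S$, $\|\omega\|_2\le1$ and $|\beta|\le\sqrt s$. This class is convex, symmetric and bounded by $6\sqrt s$.

*Affine forms.* For a parameter $B\in[1,\sqrt s]$, let $\mathcal L_S$ consist of the functions $b_0+\langle b,x\rangle$ with $|b_0|\le1$, $\operatorname{supp}b\subset S$, $\|b\|_2\le1$ and $\|b\|_1\le B$. Put $\lambda=\min(\sqrt\Lambda,B)$. Each such form $\ell$ satisfies $|\ell|\le2B$ and $\|\ell\|\le2\lambda$.

Let $\mathcal U$ and $\mathcal L$ be the unions over $S$.

**Proposition 1.** *Let $n\ge V$. With probability at least $1-\delta$, for all $S$, $u\in\mathcal U_S$, $g\in\mathcal G_S$ and $\ell\in\mathcal L$,*

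$$|(P_n-P)[(u-\epsilon)g\ell]|\le E_B(u):=C\left[\lambda\sqrt{\frac{\sigma^2V+s}n}+B\|u\|\sqrt{\frac Vn}+B(\sigma+L)\frac Vn\right].$$

*Proof.* The coefficients of $\mathcal L_S$ form a symmetric convex body in dimension $s+1$. Take a $1/2$-net of it, in its own norm, with at most $5^{s+1}$ elements. Let $\mathcal N$ be the union of these nets. The expression inside the absolute value is linear in $\ell$, so at the cost of a factor 2 we may restrict to $\ell\in\mathcal N$. There are at most $e^{6V}$ pairs $(S,\ell)$.

Put $q=3+\log(1/\delta)\le4V$. By Markov's inequality, a random variable exceeds $e$ times its $L^q$ norm with probability at most $\delta/20$.

**a. Complexity of the errors.** Fix the inputs and $h\in\mathbb R^n$. Convexity and contraction give

$$\mathbb E\sup_{u\in\mathcal U_S}\sum_i\zeta_ih_iu(x_i)\le C\sqrt s\|h\|_2+2\,\mathbb E\Big\|\sum_i\zeta_i|h_i|x_{i,S}\Big\|_2\le C\sqrt s\|h\|_2. \tag{3}$$

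The first term accounts for $c_0$, $tf^\star$ and $\beta$.

We also need a bound for the union over $S$. For any $m$ fixed inputs and independent random signs $e_i$, put $Z_k=m^{-1/2}\sum_ie_ix_{ik}$. Then $\mathbb Ee^{Z_k^2/4}\le2$, and Jensen's inequality gives

$$\exp\Big(\frac1{4s}\mathbb E\max_S\sum_{k\in S}Z_k^2\Big)\le\frac1s\sum_{k=1}^p\mathbb Ee^{Z_k^2/4}\le\frac{2p}s.$$

Contraction now yields $\mathbb E\sup_{u\in\mathcal U}\sum_ie_iu(x_i)\le C\sqrt{mV}$. On an $\alpha$-shattered set the left side is at least $m\alpha$, so $\mathrm{fat}_\alpha(\mathcal U)\le CV/\alpha^2$. By (T3) and $n\ge V\ge s$, the sup-norm entropy of $\mathcal U$ on the sample is at most

$$CV\alpha^{-2}\log^2(en)\qquad\text{for } n^{-1/2}\le\alpha\le6\sqrt s. \tag{4}$$

**b. Empirical radii.** Fix $r>0$, and define

$$\hat\lambda=\max_{\ell\in\mathcal N}\|\ell\|_n,\qquad\hat r=\sup\{\|u\|_n:u\in\mathcal U,\ \|u\|\le r\}.$$

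We claim that

$$\|\hat\lambda\|_{L^q}\le C\big(\lambda+B\sqrt{V/n}\big),\qquad\|\hat r\|_{L^q}\le C\big(r+L\sqrt{V/n}\big). \tag{5}$$

Bernstein's inequality and a union bound give $\hat\lambda^2\le C(\lambda^2+B^2(V+t)/n)$ with probability at least $1-e^{-t}$. Integrating this tail proves the first claim.

For the second we use the self-bounding argument of Rudelson & Vershynin (2008) and Srebro et al. (2010). Symmetrization gives

$$\|\hat r^2\|_{L^q}\le r^2+C\|X\|_{L^q},\qquad X=\sup_{u\in\mathcal U,\,\|u\|\le r}\Big|\frac1n\sum_i\zeta_iu(x_i)^2\Big|.$$

On this class, $\|u^2-\tilde u^2\|_n\le2\hat r\max_i|u(x_i)-\tilde u(x_i)|$. Dudley's bound, truncated at sup-norm scale $n^{-1/2}$, and (4) give

$$\mathbb E_\zeta X\le\frac{C\hat r}{\sqrt n}\Big(1+\sqrt V\log(en)\int_{n^{-1/2}}^{6\sqrt s}\frac{d\alpha}\alpha\Big)\le C\hat rL\sqrt{V/n}.$$

As a function of $\zeta$, $X$ is $6\hat r\sqrt{s/n}$-Lipschitz. Its conditional $L^q$ norm therefore exceeds its conditional mean by at most $C\hat r\sqrt{sq/n}\le C\hat rL\sqrt{V/n}$. Hence

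$$\|\hat r\|_{L^{2q}}^2\le r^2+CL\sqrt{V/n}\,\|\hat r\|_{L^{2q}},$$

and solving this inequality proves (5).

**c. The error term.** Let $Z(r)$ be the supremum of $|(P_n-P)(ug\ell)|$ over $S$, $g\in\mathcal G_S$, $\ell\in\mathcal N$, and $u\in\mathcal U_S$ with $\|u\|\le r$. Let $Z'$ be the corresponding supremum of $n^{-1}\sum_i\zeta_i(ug\ell)(x_i)$. The class is symmetric, so symmetrization gives $\|Z(r)\|_{L^q}\le C\|Z'\|_{L^q}$.

Condition on the inputs and fix $(S,\ell)$. Consider

$$Y=\{(u(x_i)\ell(x_i))_{i\le n}:u\in\mathcal U_S,\ \|u\|\le r\}.$$

This set lies in the Euclidean ball of radius $2B\hat r\sqrt n$, and (3) gives $G(Y)\le C\hat\lambda\sqrt{sn}$. Let $\mathcal A$ be the family of matrices $\operatorname{diag}(g(x_i))$ with $g\in\mathcal G_S$. By (T1), $G(\mathcal Az)\le C\sqrt s$ for unit vectors $z$. Thus (T2) gives

$$G(\mathcal AY)\le C(\hat\lambda+B\hat r)\sqrt{sn}.$$

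The supremum over $\mathcal AY$ is $2B\hat r\sqrt n$-Lipschitz in $\zeta$. Gaussian concentration, with a union bound over the pairs $(S,\ell)$, gives

$$(\mathbb E_\zeta Z'^q)^{1/q}\le C\big(\hat\lambda\sqrt{s/n}+B\hat r\sqrt{V/n}\big).$$

Combining this with (5), with probability at least $1-\delta/20$,

$$Z(r)\le C\big(\lambda\sqrt{s/n}+Br\sqrt{V/n}+BLV/n\big).$$

Choose the deterministic radius $r$ for which $Br\sqrt{V/n}=\lambda\sqrt{s/n}+BLV/n$. If $u\in\mathcal U_S$ and $\|u\|>r$, then $ru/\|u\|\in\mathcal U_S$. So on the same event, for every $u$,

$$|(P_n-P)(ug\ell)|\le CB\max(r,\|u\|)\sqrt{V/n}. \tag{6}$$

**d. The noise term.** We have $P(\epsilon g\ell)=0$. Condition on the inputs and apply (T1) to each pair $(S,\ell)$, with $z_i=\ell(x_i)$ and $t=6V+q$. Together with (5), this shows that with probability at least $1-\delta/10$,

$$\sup_{S,g,\ell}|P_n(\epsilon g\ell)|\le C\sigma\hat\lambda\sqrt{V/n}\le C\sigma\big(\lambda\sqrt{V/n}+BV/n\big).$$

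Adding (6) completes the proof. $\square$

### B.3 Proof of Theorem 2

Fix $\theta$, choose $S\supset\operatorname{supp}a$ of size $s$, and put $\omega_j=a\odot w_j$. By Cauchy–Schwarz, $\sum_j|v_j|\|\omega_j\|_2\le1$.

We first check that $u_\theta\in\mathcal U_S$. For $t>0$, the function $\psi_t(z)=(\phi(tz)-\phi(0))/t$ is convex, nondecreasing and 1-Lipschitz, and it vanishes at $0$. On $[-\sqrt s,\sqrt s]$ it therefore has the form

$$\psi_t(z)=\psi_t(-\sqrt s)+\int(z-\beta)_+\,d\nu_t(\beta),$$

where $\nu_t$ is a positive measure of mass at most one on that interval. Apply this to each unit with $\omega_j\neq0$, taking $t=\|\omega_j\|_2$ and $z=\langle\omega_j,x\rangle/t$. The resulting measure has total variation at most one. The resulting constant has absolute value at most $|\phi(0)|\|v\|_1+\sqrt s\le2\sqrt s$.

Now work on the event of Proposition 1 with $B=\sqrt s$. Write $\Delta(h)=(P_n-P)[(u_\theta-\epsilon)h]$ and $E=E_B(u_\theta)$. Since $\phi'$ is nondecreasing with values in $[0,1]$,

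$$\phi'(\langle\omega,x\rangle)=\int_0^1\mathbf 1\{\phi'(\langle\omega,x\rangle)>t\}\,dt$$

is an average of gates in $\mathcal G_S$ whenever $\operatorname{supp}\omega\subset S$. Hence $|\Delta(\phi'(\langle\omega,x\rangle)\ell)|\le E$ for all $\ell\in\mathcal L$. Put $\phi_j'=\phi'(\langle\omega_j,x\rangle)$, and consider the three blocks of $\nabla R_n-\nabla R$.

- The $w_j$-block is $v_j\Delta(\phi'_j\,a\odot x)$. For every unit vector $b$ we have $\langle a\odot b,x\rangle\in\mathcal L$, so this block has norm at most $|v_j|E$. The $W$-block therefore has norm at most $E$.
- The $v_j$-entry is $\Delta(\phi(\langle\omega_j,x\rangle))$. Since $\phi(z)=\phi(0)+z\int_0^1\phi'(tz)\,dt$, its absolute value is at most $(d^{-1/2}+\|w_j\|_2)E$. The $v$-block therefore has norm at most $2E$.
- The $a_k$-entry is $\sum_jv_jw_{jk}\Delta(\phi_j'x_k)$. Every coordinate belongs to $\mathcal L$, so the $a$-block has norm at most $E\sum_j|v_j|\|w_j\|_2\le E$.

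The total is at most $4E$, which is the stated bound. $\square$

### B.4 Proofs of Theorem 1 and Corollary 1

Condition (2) implies $n\ge sV$, so $\sigma\sqrt sV/n\le\sigma\sqrt{V/n}$. If the constant in (2) is large enough, the bound in Theorem 2 is at most $\mu\gamma/4+\mu\|u_\theta\|/2$. For $\theta$ as in Theorem 1,

$$\mu\|u_\theta\|\le\|\nabla R(\theta)\|_*\le\mu\gamma/2+\mu\|u_\theta\|/2 .$$

Thus $\|u_\theta\|\le\gamma$.

For Corollary 1, use Proposition 1 with $B=\lambda=1$. The assumed sample size gives $4E_1(u_\theta)\le\mu(\gamma+\|u_\theta\|)/2$.

In case (a), $\|a\odot b\|_1\le\|a\|_2\|b\|_2\le\|b\|_2$. All the forms used in B.3 therefore still belong to $\mathcal L$, and $\mu\|u_\theta\|\le4E_1(u_\theta)$.

In case (b), stationarity in $w_{jk}$ gives $P_n[(u_\theta-\epsilon)\phi'_jx_k]=0$, so $\mu\|u_\theta\|\le E_1(u_\theta)$.

Both cases give $\|u_\theta\|\le\gamma$. $\square$

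### B.5 Proof of Theorem 3

Take $\mu_0=1/16000$. To prove $n^\star>n$, it suffices to exhibit, with probability at least $1/4$ at sample size $n$, a dominated stationary point with $\|u_\theta\|>\gamma$. Units with $v_j=0$ and $w_j=0$ can be added without changing these properties.

**a. A block design.** We adapt the construction of Littlestone (1988) for sparse disjunctions. Put

$$m=\lfloor s/4\rfloor,\qquad D=\lfloor\log_2(p/(2m))\rfloor\ge1,\qquad K=mD.$$

Then $m\ge s/8$ and $K\asymp s\log(ep/s)$. Fix $\pi\in(0,1)$ and an integer $1\le J\le m$.

With probability $1-\pi$, the input is the *outer point*, at which a coordinate $x_0$ equals 1 and all others vanish. Otherwise the input is uniform on $K$ *inner points*, divided into $m$ blocks of size $D$. At inner points $x_0=0$, and $J$ *common* coordinates equal 1. For each nonempty subset of each block, one further coordinate is the indicator of that subset. This uses at most $1+J+m2^D\le p$ coordinates, and any others are zero.

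Each indicator coordinate has second moment at most $\pi/m$. By Cauchy–Schwarz, every $s$-sparse unit vector $b$ satisfies

$$\mathbb E\langle b,x\rangle^2\le b_0^2+(1-b_0^2)\pi(J+s/m)\le\max\{1,\pi(J+8)\}. \tag{7}$$

Choose a subset $A_j$ of each block $j$ and numbers $\beta_j>0$, ignoring empty subsets. Put $A=\bigcup_jA_j$. For small $\alpha>0$, define a single unit with $v=1$ and these first-layer weights:

- $-\alpha$ on $x_0$ and on one common coordinate;
- $\beta_j+\alpha$ on the indicator of $A_j$;
- zero elsewhere.

Let the mask equal 1 on $x_0$, on all common coordinates and on the indicators of the $A_j$, and 0 elsewhere. It has at most $1+2m\le s$ nonzero entries.

The preactivation is $\beta_j$ on $A_j$ and $-\alpha$ off $A$, so $f_\theta=\sum_j\beta_j\mathbf 1_{A_j}$. Every coordinate kept by the mask is constant on each $A_j$, and every other coordinate has $a_k=w_k=0$. Consequently *$\theta$ is stationary whenever the sample residuals sum to zero on each $A_j$.* The weights of the common coordinates give

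$$\|\nabla R(\theta)\|_*\ge\sqrt J\,|\mathbb E(u_\theta\mathbf 1_A)|. \tag{8}$$

**b. The term $n_3$.** Take $J=m$ and $\pi=16\mu^2/m$, so that (7) is at most 1. Let there be no noise, and let $f^\star$ be the unit with outer weight 1 and weight $m^{-1/2}$ on each common coordinate. Thus $f^\star$ equals $\sqrt m$ at inner points and $0$ at the outer point.

Set $n=\lfloor K/(4\pi)\rfloor\ge cn_3$. By Markov's inequality, with probability at least $1/2$ at least half of the inner points are unobserved. Let $A_j$ be the unobserved points of block $j$, and take $\beta_j=\alpha$. For small $\alpha$, the resulting point belongs to $\Theta$ and is stationary. It satisfies

$$\gamma<2\mu\le\|u_\theta\|\le4\mu,\qquad\|\nabla R(\theta)\|_*\ge\sqrt m\cdot\frac{\sqrt m}2\cdot\frac\pi2=4\mu^2 .$$

It is therefore dominated, and $n^\star\ge cn_3$.

**c. The term $n_1$.** Take $\pi=1/9$ and $J=\min(\lfloor\Lambda\rfloor,m)\ge\Lambda/8$, so that (7) is at most $\Lambda$. Let $f^\star=\phi(2\gamma x_0)$, and let the noise be uniform on $\{\pm\sigma\}$ and independent of $x$.

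Set $n=\lfloor c_1n_1\rfloor$ for a small absolute constant $c_1$. We may assume $n\ge C'n_3$ for a large absolute constant $C'$, since otherwise step b already gives $n^\star\ge cn_1$. Put

$$\nu=n/(9K),\qquad\rho=\sigma/\sqrt\nu.$$

For an inner point $z$, let $N_z$ be its number of observations and $T_z$ the sum of their noise signs. Call $z$ *good* if

$$\nu/2\le N_z\le2\nu\qquad\text{and}\qquad\sqrt\nu/4\le T_z\le2\sqrt\nu .$$

The independent summands of $T_z$ have total variance $\nu$ and total third absolute moment $\nu$. A standard Gaussian lies in $[1/4,2]$ with probability greater than $0.37$. By the Berry–Esseen and Chebyshev inequalities, $z$ is good with probability at least $0.37-C\nu^{-1/2}-4/\nu$. For large $C'$ this is at least $1/3$. The fraction of good points is therefore at least $1/9$ with probability at least $(1/3-1/9)/(1-1/9)=1/4$.

On that event, let $A_j$ be the good points of block $j$, and let $\beta_j$ be the mean observed label on $A_j$. Then $\rho/8\le\beta_j\le4\rho$, and $\theta$ is stationary. Moreover

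$$\sqrt m\,\rho=3\sigma\sqrt{mK/n}\le C\sigma\mu/\sqrt{C'}\le C/\sqrt{C'}.$$

Thus $\|w\|_2\le1$ for large $C'$ and small $\alpha$. Since $P(A)\ge1/81$, inequality (8) gives

$$\|\nabla R(\theta)\|_*\ge\sqrt\Lambda\,\rho/2000,\qquad\text{while}\qquad\gamma<\|u_\theta\|\le2\gamma+4\rho.$$

For small $c_1$ we have $\sqrt\Lambda\rho\ge8000\mu\gamma$. Together with $\mu\le\mu_0$, this shows that $\theta$ is dominated. Part (a) follows.

**d. The term $n_2$.** Put $k=\kappa+1$. We may assume that $s$ is large in terms of $\kappa$, because otherwise $n_2\le s^\kappa$ is bounded in terms of $\kappa$. Let $Q$ be the largest power of two not exceeding $s/(4k)$. For large $s$ we have $Q^k\ge2s^\kappa$.

Set $n=\lfloor c_2n_2\rfloor$, where $c_2\in(0,1)$ is small and depends only on $\kappa$. By step b we may assume $n\ge s$. Since $Q\le2n\le Q^k$, we can choose powers of two $Q_1,\dots,Q_{k-1}\le Q$ and $Q_k=Q$ whose product $N$ lies in $[2n,4n)$. Put $M=N/Q$.

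With probability $1/2$, the input is the outer point. Otherwise draw $z$ uniformly from the grid $\prod_j[Q_j]$. The input then has $x_0=0$, has $J$ common coordinates as in step c, and has $k$ further groups of coordinates. Group $j$ is row $z_j$ of a $Q_j\times Q_j$ Hadamard matrix, divided by $\sqrt k$. At most $s$ coordinates are used, and the mask keeps all of them.

Conditionally on the grid, each Hadamard group has second-moment matrix $I/k$. The top eigenvalue of $\mathbb Exx^\top$ is therefore at most $\max\{1,(J+1)/2\}\le\Lambda$. Let $f^\star=\phi(2\gamma x_0)$, with no noise.

We show that every function from the grid to $[-1,1]$ is a network of total weight $O_k(\sqrt M)$. Bubeck et al. (2020) obtain a related square-root weight bound for memorization. Our argument is the dual form of Littlewood's mixed-norm inequality.

Every sign function $\psi_j:[Q_j]\to\{\pm1\}$ is a linear form of norm $\sqrt k$ in group $j$. The product $\Psi(z)=\prod_j\psi_j(z_j)$ depends only on $\Sigma=\sum_j\psi_j(z_j)$. Solving a triangular system on the values $\Sigma=-k,-k+2,\dots,k$ gives

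$$\Psi=\sum_{i=0}^k\tau_i\,(\Sigma+k+1-2i)_+ ,$$

with coefficients $\tau_i$ depending only on $k$. A common coordinate supplies the biases. Give each of these units weight $-1$ on $x_0$, so that it is inactive at the outer point. Then $\Psi$ is represented by $k+1$ units with $\sum_i|v_i|\|w_i\|_2\le\Gamma_k$, where $\Gamma_k$ depends only on $k$.

A polynomial $X$ of degree at most $k$ in independent signs satisfies $\mathbb EX^4\le9^k(\mathbb EX^2)^2$ (Bonami, 1970). By Hölder's inequality, $\mathbb E|X|\ge3^{-k}(\mathbb EX^2)^{1/2}$. For any array $\xi$ on the grid, choose $\psi_1,\dots,\psi_{k-1}$ at random and $\psi_k$ optimally. This gives

$$\max_\Psi\langle\xi,\Psi\rangle\ge3^{-k}\sum_{z_k}\|\xi(\cdot,z_k)\|_2\ge3^{-k}M^{-1/2}\|\xi\|_1 .$$

By separation, $[-1,1]^N\subset3^k\sqrt M\operatorname{conv}\{\Psi\}$.

Let $A$ be the set of unobserved grid points, so that $P(A)\ge1/4$ for every sample. Put

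$$t=(2\Gamma_k3^k\sqrt M)^{-1}\ge c_\kappa'\sqrt{s/n}.$$

By Carathéodory's theorem, $t\mathbf 1_A$ is a network with at most $(k+1)(N+1)$ units and $\sum_i|v_i|\|w_i\|_2\le1/2$. Discard units with $v_i=0$, and rescale the others so that $|v_i|=\|w_i\|_2$. Then $\|v\|_2^2=\|W\|_F^2\le1/2$.

Add two cancelling units with outer weights $\pm1/2$. Each has weight $1/4$ on the same common coordinate and weight $-1/4$ on $x_0$. The resulting $\theta$ belongs to $\Theta$.

The residual is zero at every observed grid point, and all units are inactive at the outer point. Hence $\theta$ is stationary. The two added units are active on the whole grid, and their weights on the common coordinates give

$$\|\nabla R(\theta)\|_*\ge\tfrac12\sqrt J\,tP(A)\ge\sqrt\Lambda\,t/24,\qquad\text{while}\qquad\gamma<\|u_\theta\|\le2\gamma+t .$$

For small $c_2$ we have $\sqrt\Lambda t\ge96\mu\gamma$. Since $\mu\le1/48$, the point is dominated. This proves part (b). $\square$

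### B.6 Proofs of Corollaries 2 and 3

The lower bound in Corollary 2 is Theorem 3. For the upper bound, take $\delta=1/10$ in Theorem 1 and put

$$n_4=\frac{s^{3/2}\log(ep/s)}{\mu\gamma}=\mu\sqrt{\frac{n_2n_3\log(ep/s)}\Lambda}.$$

Condition (2) holds for all $n\ge C(n_1+n_2+n_3+n_4\log^2(en_4))$. The last term is at most $CH\sqrt{n_2n_3}$.

For Corollary 3, use step c of B.5 with $s=p$ and $\Lambda=1$. The requirement $n\ge C'n_3$ holds for small $\gamma$. Here $D=1$, so each nonempty $A_j$ is a single point, on which every coordinate is constant. The constructed point therefore remains stationary when the mask is replaced by $(1,\dots,1)$. Its predictor and the bound (8) are unchanged, which proves (b).

By (7), this distribution admits $\Lambda=1$ at every sparsity level. For small $\gamma$ the first term of (2) dominates, which proves (a). $\square$

## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*.
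- Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*.
- Bubeck, S., Eldan, R., Lee, Y. T., Mikulincer, D. (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- Davis, D., Drusvyatskiy, D. (2018). Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590.
- Foster, D. J., Sekhari, A., Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.
- Glasgow, M., Bruna, J. (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
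- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Maurer, A. (2014). A chain rule for the expected suprema of Gaussian processes. *ALT*; arXiv:1411.2635.
- Mei, S., Bai, Y., Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*.
- Ruan, F. (2024). On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289.
- Rudelson, M., Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*.
- Srebro, N., Sridharan, K., Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- Taheri, M., Xie, F., Lederer, J. (2025). Statistical guarantees for approximate stationary points of shallow neural networks. arXiv:2205.04491.
- Tinaz, B., Xie, C., Soltanolkotabi, M. (2026). When both layers learn: training dynamics of representing linear models via ReLU networks. arXiv:2606.04476.
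- UAM. *Understanding Attention Mechanisms*. Manuscript.
- Xu, Y., Zeevi, A. (2020). Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186.
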